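# The Average Gap of the Choice-Based Linear Program on Networks of Any Size with Randomly Perturbed Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the relative gap between the choice-based deterministic linear program and the optimal expected revenue when the leg capacities are independent random variables, known before selling starts. Arrivals are Poisson, the choice model is any substitutable one, and an itinerary uses one seat on each of at most $L$ legs. With stationary demand and capacities uniform between $k$ and $2k$, the average gap is $O(L^2\ln k/k)$, whereas fixed capacities can give order $k^{-1/2}$. The bound does not depend on the size of the network, the fares or the choice probabilities, and it needs no nondegeneracy. For stationary demand and exponential perturbations of relative size $\epsilon$, the largest possible average gap is $(1+o(1))L\ln(\epsilon^2k)/(2\epsilon k)$ when $L$ is fixed, $\epsilon\ln k\to0$ and $\epsilon^2k\to\infty$. We also let segments with disjoint consideration sets book at different times. If the smallest share of demand still to come is at least a constant times the $p$th power of the largest, then the largest average gap under uniform capacities has order $k^{-p/(2p-1)}$ for fixed $L$ and $p>1$. A policy that solves the linear program $O(\ln k)$ times achieves all of the upper bounds.

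**Keywords:** revenue management; customer choice; linear program; smoothed analysis

## 1. INTRODUCTION

An airline whose customers choose among itineraries faces a dynamic program that is far too large to solve. The usual substitute is the deterministic linear program of Gallego et al. [9] and Liu and van Ryzin [16]. It bounds the optimal expected revenue from above and suggests which itineraries to offer. Much later work has tried to tighten the bound and improve the policy.

Kunnumkal and Topaloglu [14] refined this linear program by pricing the availability constraints in each time period. Their refinement lowers the bound by at most the value of one seat per leg when bookings are for single seats, and by less than one percent in each of their experiments. Worst-case theory suggests that much more is at stake, since with $k$ seats per leg the relative gap can have order $k^{-1/2}$. This raises the question of how much is typically left for any refinement to recover. Assuming nondegeneracy does not answer it, because in a large network one expects some legs to lie within sampling error of a change of basis.

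In this article, we answer the question in the style of smoothed analysis [2, 20]. An adversary picks the network, the fares and a substitutable choice model. The capacities, all at least $k$, are then perturbed independently by a relative amount $\epsilon$ and revealed to the seller. For stationary Poisson demand and itineraries of bounded length, the average gap is $O(\ln k/(\epsilon k))$ on every network. For exponential perturbations we find the exact leading constant. When some customer segments stop booking earlier than others, the logarithm becomes a power of $k$, and we find its exponent.

The main obstacle is that the seller's decisions determine how sales on different legs are correlated, and these decisions depend on the capacities over which we want to average. We remove this dependence by a comparison theorem. Up to an explicit error, a re-solving policy earns at least an average of linear programs whose capacities are multiplied by *independent* random factors. The law of these factors depends on the network only through the smallest capacity and the largest itinerary length $L$.

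Earlier guarantees are mostly of two kinds. The first kind holds on every network. Examples are the ratio $1/(1+L)$ of Ma et al. [18] and the relative errors of order $k^{-1/2}$, up to logarithms, of Bai et al. [1]. The second kind gives faster rates for a fixed instance, with constants that depend on the instance. Jasin and Kumar [11] obtain bounded loss under customer choice and nondegeneracy, and our policy builds on their martingale view of re-solving at geometrically spaced times. Bumpensanti and Wang [5] and Vera and Banerjee [21] remove nondegeneracy for independent demands by using a hindsight benchmark. Jiang et al. [12] and Chen and Wang [6] treat continuous fares under regularity conditions. Li et al. [15] obtain bounded regret against the optimal policy for any fixed multinomial logit model. Logarithmic lower bounds for a single resource go back to Lueker [17]; see also [4, 22]. Kunnumkal and Talluri [13] show that affine value function approximations tighten the linear program by a factor of at most $1+1/k$. We know of no earlier bound on the gap that improves on the order $k^{-1/2}$ uniformly over networks and choice models.

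Our contributions, all for Poisson arrivals, substitutable choice and single-seat bookings, are as follows. (1) We prove the comparison theorem, which holds at every capacity vector. (2) We bound the average gap independently of the numbers of legs, itineraries and segments. (3) For stationary demand and small exponential perturbations, we construct networks that attain our leading constant, including its dependence on $L$. (4) For fixed $L$, we determine how the order of the largest average gap depends on the booking curves.

Section 2 describes the model, and Section 3 defines the linear program and the average gap. Section 4 gives the policy, and Section 5 proves the comparison theorem. Sections 6 and 7 contain the upper and lower bounds. Section 8 concludes.

## 2. PROBLEM FORMULATION

There are finite sets $\mathcal L$ of flight legs and $\mathcal J$ of itineraries. Itinerary $j$ has fare $r_j\ge0$ and consumption vector $A_j\in\{0,1\}^{\mathcal L}$, which has at most $L$ nonzero entries. The matrix with these columns is $A$. Leg $i$ starts with capacity $c_i$. We allow real capacities, and an itinerary may be offered only while each of its legs has at least one unit left.

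The itineraries are partitioned into sets $\mathcal J_l$, one for each customer segment $l$. A customer of segment $l$ who is offered $\mathcal S\subset\mathcal J_l$ buys $j\in\mathcal S$ with probability $P_j(\mathcal S)$, and buys at most one itinerary. We put $P_j(\mathcal S)=0$ for $j\notin\mathcal S$. Our only assumption on choice is substitutability,
$$P_j(\mathcal S')\ge P_j(\mathcal S)\qquad\text{whenever } j\in\mathcal S'\subset\mathcal S. \tag{1}$$
Every random utility model satisfies (1). A single segment is allowed, so mixtures of logit models with overlapping consideration sets are included.

Selling takes place in continuous time over $[0,\tau]$. The segments arrive according to independent Poisson processes with bounded rates, and segment $l$ has $\lambda_l>0$ expected arrivals in total. Its *booking curve* $G_l(s)$ is the fraction of these that come after time $s$. We describe how much the curves differ by constants $\alpha\in(0,1]$ and $p\ge1$ such that
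$$\min_l G_l(s)\ \ge\ \alpha\,\big[\max_l G_l(s)\big]^p\qquad\forall\,s\in[0,\tau]. \tag{2}$$
Stationary demand has $\alpha=p=1$. Arrival rates that are bounded away from zero give $p=1$. If one segment arrives at a constant rate while the rate of another falls linearly to zero at departure, then $p=2$.

We write $V(c)$ for the optimal expected revenue over nonanticipating policies, which may draw a random offer set for each customer. The coordinatewise product of two vectors is $u\circ v$, and $e_i$ is the $i$th unit vector.

## 3. DETERMINISTIC LINEAR PROGRAM

Let $\mathcal Y$ be the polytope of sales vectors given by $y_j=\lambda_l\sum_{\mathcal S}h_l(\mathcal S)P_j(\mathcal S)$ for $j\in\mathcal J_l$, where each $h_l$ is a probability distribution on the subsets of $\mathcal J_l$. The deterministic linear program is
$$Z(c)=\max\{\,r\cdot y:\ Ay\le c,\ y\in\mathcal Y\,\}. \tag{3}$$
The expected sales of any policy are feasible in (3), so $V(c)\le Z(c)$. The function $Z$ is nonnegative, bounded, nondecreasing, concave and piecewise linear. In particular, $Z(\vartheta c)\ge\vartheta Z(c)$ for $\vartheta\in[0,1]$. Under the logit model with disjoint consideration sets, (3) has a formulation of polynomial size [10].

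Substitutability enters through the next lemma. Part (a) is the sub-assortment sampling of Feng et al. [8].

**LEMMA 1:** (a) If $y\in\mathcal Y$ and $0\le y'\le y$, then $y'\in\mathcal Y$, and $y'$ can be generated by offering only itineraries with $y'_j>0$.

(b) If $B\in\{0,1\}^{\mathcal L}$ is random and $\mathbb P(B_i=0)\le\pi$ for all $i$, then $\mathbb E Z(c\circ B)\ge(1-L\pi)Z(c)$.

**PROOF:** For (a), it is enough to write any vector $0\le x\le P(\mathcal S)$ as a mixture of vectors $P(\cdot)$ of subsets of its support $\mathcal S'$. We use induction on $|\mathcal S'|$, the empty case being clear. By (1), $x\le P(\mathcal S')$. Let $\vartheta=\min_{j\in\mathcal S'}x_j/P_j(\mathcal S')$. If $\vartheta=1$, then $x=P(\mathcal S')$. Otherwise $x=\vartheta P(\mathcal S')+(1-\vartheta)x'$, where $0\le x'\le P(\mathcal S')$ has smaller support.

For (b), take an optimal solution of (3) and delete the itineraries that use a leg with $B_i=0$. The result is feasible by (a), and each itinerary survives with probability at least $1-L\pi$. □

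We use two models of random capacities, both with parameters $k\ge1$ and $\epsilon\in(0,1]$. In each, the $c_i$ are independent and at least $k$.

- In the *bounded density model*, $c_i$ lies in $[k_i,2k_i]$ for some $k_i\ge k$ and has density at most $1/(\epsilon k_i)$. The uniform distribution on $[k_i,(1+\epsilon)k_i]$ is an example.
- In the *exponential model*, $c_i=\max\{k,\ \bar c_i\,e^{-\epsilon\omega_i}\}$. The $\omega_i$ are standard exponential variables, and the nominal capacities satisfy $\bar c_i\ge k^{1+\epsilon}$. Each capacity is therefore truncated with probability at most $1/k$.

The seller sees $c$ before time zero. For instances with $\mathbb EZ(c)>0$, the *average gap* is
$$\mathrm{Gap}=1-\frac{\mathbb E\,V(c)}{\mathbb E\,Z(c)}.$$
Rounding the capacities down leaves $V$ unchanged and cannot increase $Z$, so our upper bounds also hold after rounding.

The refined linear program of [14] requires that, in each period, the expected past sales on a leg plus the probability of offering a given itinerary on it do not exceed the capacity. A solution of (3) with one seat removed from every leg meets this requirement. The refined value is thus at least $(1-1/k)Z(c)$, however short the periods are. The lower bounds of Section 7 are of larger order than $1/k$, so they apply to that program as well.

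## 4. A CONTROL POLICY FROM THE LINEAR PROGRAM

A *schedule* consists of

- times $0=s_0<s_1<\dots<s_{N+1}=\tau$,
- shares $1=\gamma_0>\gamma_1>\dots>\gamma_{N+1}>0$ with $\gamma_n\le\min_lG_l(s_n)$ for $n\le N$, and
- tolerances $\eta_0,\dots,\eta_{N-1}>0$ with $\beta=1-\sum_{n<N}\eta_n>0$.

We set $\eta_N=1$ and $t_n=\max_lG_l(s_n)$. *Phase* $n$ is the interval $[s_n,s_{n+1}]$. A customer of segment $l$ who arrives at time $s$ belongs to *layer* $n$ if $G_l(s)$ lies in $I_n=(\gamma_{n+1},\gamma_n]$. Each layer holds the same fraction of every segment, and almost surely no customer of layer $n$ arrives before $s_n$. Customers with $G_l(s)\le\gamma_{N+1}$ are offered nothing.

The policy keeps a capacity vector $u^n$, starting from $u^0=c$. At time $s_n$ it solves (3) with capacities $u^n$ and assigns the solution $y^n$ to layer $n$. Whenever $G_l(s)\in I_n$, the *planned rate* of $j\in\mathcal J_l$ is $y^n_j|G_l'(s)|$. Let $q_i(s)$ be the sum of the planned rates of the itineraries that use leg $i$. Only layers $0,\dots,n$ are active in phase $n$, so all planned rates in this phase are known at time $s_n$.

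During phase $n$, let $D(s)$ be the vector of seats sold since $s_n$, and put
$$Y(s)=\gamma_{n+1}u^n+\int_{s_n}^{s}q(s')\,ds'-D(s). \tag{4}$$
Leg $i$ is *open* at time $s$ if $Y_i(s-)-1\ge(1-\eta_n)\gamma_{n+1}u_i^n$. The policy sells an itinerary at exactly its planned rate while all of its legs are open, and does not offer it otherwise. Lemma 1(a) makes this possible. The next capacity vector is $u^{n+1}=Y(s_{n+1})/\gamma_{n+1}$.

To check feasibility, add (4) over the phases. The total sales up to a time $s$ in phase $n$ are
$$c-Y(s)+\int_0^sq(s')\,ds'-\sum_{n'\le n}|I_{n'}|\,u^{n'}\ \le\ c-Y(s),$$
because layer $n'$ plans to use at most $|I_{n'}|u^{n'}$. An open leg has $Y_i(s-)\ge1$, and therefore has a seat.

By construction, $Y(s)\ge(1-\eta_n)\gamma_{n+1}u^n$ throughout phase $n$. Writing $\bar u_i^n=\max_{n'\le n}u_i^{n'}$, we obtain
$$u^n\ge\beta\,\bar u^n\quad(n\le N),\qquad Y(s)\ge\beta\gamma_{n+1}\bar u^n\quad\text{in phase } n<N. \tag{5}$$

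## 5. COMPARISON WITH A LINEAR PROGRAM WITH INDEPENDENT CAPACITIES

For $g\ge0$ and $h\in(0,1)$, let $\xi(g,h)$ denote the law of $e^g(1-h)^{\Pi}$, where $\Pi$ is Poisson with mean $g/h$. This law has mean one and second moment $e^{gh}$. For fixed $h$, multiplying independent variables of this form adds their parameters $g$. We call a function on $\mathbb R_+^{\mathcal L}$ *admissible* if it is bounded, Lipschitz, nondecreasing and concave.

The next lemma replaces controlled and correlated sales by independent noise on the legs. Its proof follows the comparison of processes through propagation of convexity, as in [3, 7].

**LEMMA 2:** On an interval $[0,\ell]$, let $Y(s)=Y(0)+\int_0^sq-\sum_jA_jN_j(s)$, where $Y(0)$ and the bounded function $q$ are deterministic. Suppose that the counting processes $N_j$ have no common jumps and have intensities $\kappa_j(s)$ with $\sum_jA_j\kappa_j(s)\le q(s)$. Suppose also that there are constants $b_i$ with
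$$Y_i(s)\ge b_i\ge L/h\quad\forall\,s,\qquad\int_0^\ell q_i\le g\,b_i .$$
If $\xi$ has independent coordinates with law $\xi(g,h)$, then $\mathbb Ef(Y(\ell))\ge\mathbb Ef(Y(0)\circ\xi)$ for every admissible $f$.

**PROOF:** Averaging $f$ over small nonnegative shifts with a smooth density approximates it uniformly and preserves admissibility. We may therefore assume that $f$ is continuously differentiable.

Let $g_i(s)=\int_s^\ell q_i/b_i$, let $\xi^s$ have independent coordinates with laws $\xi(g_i(s),h)$, and put $F(s,v)=\mathbb Ef(v\circ\xi^s)$. This function is concave and nondecreasing in $v$. At a given point $(s,v)$, define
$$\Delta_i(z)=F(s,v)-z\,\partial_iF(s,v)-F(s,v-ze_i),\qquad0\le z\le v_i.$$
The function $\Delta_i$ is nonnegative and convex with $\Delta_i(0)=0$, so $\Delta_i(z)/z$ is nondecreasing. Differentiating the Poisson series for $F$ gives, for almost every $s$,
$$\partial_sF=\sum_i\frac{q_i}{h\,b_i}\,\Delta_i(hv_i).$$

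The point $v-A_j$ is a convex combination of $v$ and the points $v-Le_i$ for the legs $i$ of $j$, each of the latter having weight $1/L$. Concavity, followed by monotonicity and $\sum_jA_j\kappa_j\le q$, gives
$$\sum_j\kappa_j\,[F(s,v-A_j)-F(s,v)]\ \ge\ \sum_i\frac{q_i}{L}\,[F(s,v-Le_i)-F(s,v)].$$
Adding $\partial_sF+q\cdot\nabla F$, we find that the drift of $F(s,Y(s))$ at $Y(s-)=v$ is at least
$$\sum_iq_i\left[\frac{\Delta_i(hv_i)}{h\,b_i}-\frac{\Delta_i(L)}{L}\right].$$
Each bracket is nonnegative because $hv_i\ge hb_i\ge L$. Hence $\mathbb Ef(Y(\ell))\ge F(0,Y(0))$. Finally, $g_i(0)\le g$, so $\xi$ is obtained from $\xi^0$ by further independent factors of mean one. Jensen's inequality completes the proof. □

The probability that a leg is closed will be controlled by the following estimate.

**LEMMA 3:** Let $\Pi$ be a Poisson process of rate one and let $d>0$. The probability that $1+\Pi(v)-v$ stays positive on $[0,\mu]$ and ends at or above $d$ is at most $\min\{1/d,\ (1+4\mu)/d^3\}$.

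**PROOF:** Let $X$ be this process stopped on reaching zero. It has no downward jumps, so it is a nonnegative martingale with mean one. Before stopping, $X^3$ has drift $(X+1)^3-X^3-3X^2=3X+1$. Thus $\mathbb EX(\mu)^3\le1+4\mu$. Apply Markov's inequality to $X(\mu)$ and to $X(\mu)^3$. □

Given a schedule and a lower bound $k$ on the capacities, define for $n<N$
$$g_n=\frac{t_n-\gamma_{n+1}}{\beta\gamma_{n+1}},\qquad h_n=\frac{L}{\beta\gamma_{n+1}k},\qquad\rho_n=\frac{1+4t_nk}{(\beta\eta_n\gamma_{n+1}k)^3}, \tag{6}$$
and let $\rho_N=1/(\beta\gamma_{N+1}k)$. Let $\Xi^n$ have independent coordinates, each a product of independent factors with laws $\xi(g_0,h_0),\dots,\xi(g_{n-1},h_{n-1})$. The coordinates of $\Xi^0$ equal one. We can now state the comparison theorem.

**THEOREM 4:** Suppose that $h_n<1$ for all $n<N$. For every capacity vector with $\min_ic_i\ge k$, the expected revenue of the policy in Section 4 is at least
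$$\sum_{n=0}^N(\gamma_n-\gamma_{n+1})\,\mathbb EZ(c\circ\Xi^n)\ -\ L\,Z(c)\sum_{n=0}^Nt_n\rho_n. \tag{7}$$

**PROOF:** We first compare $u^n$ with $c\circ\Xi^n$. Fix $n<N$ and condition on the history up to $s_n$. During phase $n$, every booking curve lies in $[\gamma_{n+1},t_n]$. Hence
$$\int_{s_n}^{s_{n+1}}q_i\ \le\ \sum_{n'\le n}\big|I_{n'}\cap(\gamma_{n+1},t_n]\big|\,u_i^{n'}\ \le\ (t_n-\gamma_{n+1})\,\bar u^n_i. \tag{8}$$
By (5), (8) and $\bar u_i^n\ge k$, Lemma 2 applies with $b_i=\beta\gamma_{n+1}\bar u_i^n$, $g=g_n$ and $h=h_n$. It gives $\mathbb Ef(u^{n+1})\ge\mathbb Ef(u^n\circ\xi)$ for admissible $f$, where $\xi$ is independent of the history. The function $v\mapsto\mathbb Ef(v\circ\xi)$ is again admissible. Iterating backward over the phases, we obtain
$$\mathbb EZ(u^n)\ge\mathbb EZ(c\circ\Xi^n),\qquad n=0,\dots,N. \tag{9}$$

We next bound the probability that leg $i$ is closed at a fixed time $s$ in phase $n\le N$, given the history up to $s_n$. The sales have the same law as if requests arrived in independent Poisson streams at the planned rates and were accepted when all of their legs were open. Let $\mu(s)=\int_{s_n}^sq_i$ and $d=\eta_n\gamma_{n+1}u_i^n$. We always have $D_i(s')\le\mu(s')+d$, and closure at time $s$ means that $D_i(s-)>\mu(s)+d-1$.

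On the latter event, the number of requests for leg $i$ in $(s',s)$ exceeds $\mu(s)-\mu(s')-1$ for every earlier $s'$ in the phase. The number in $(s_n,s)$ exceeds $\mu(s)+d-1$. Reading the requests backward from $s$ on the clock $\mu$, we can apply Lemma 3. We have $u_i^n\ge\beta k$, and for $n<N$ we also have $\mu(s)\le t_nu_i^n/\beta$ by (5) and (8). The probability of closure is therefore at most $\rho_n$, and an itinerary is closed with probability at most $L\rho_n$.

Layer $n'$ has planned revenue $|I_{n'}|Z(u^{n'})$. In each segment, the part of this layer that arrives in phase $n$ has size at most $|I_{n'}\cap(0,t_n]|$, and it is empty for $n<n'$. The expected revenue from the layer is thus at least
$$\Big[\,|I_{n'}|-L\sum_n\rho_n\,|I_{n'}\cap(0,t_n]|\,\Big]\ \mathbb EZ(u^{n'}).$$
We may replace the last factor by $\mathbb EZ(c\circ\Xi^{n'})$. This follows from (9) if the bracket is nonnegative, and from the nonnegativity of revenue otherwise. Summing over $n'$ and using Jensen's inequality $\mathbb EZ(c\circ\Xi^{n'})\le Z(c)$ in the negative terms gives (7). □

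## 6. UPPER BOUNDS ON THE AVERAGE GAP

At a fixed capacity vector, noise of variance $v$ can cost a fraction of order $\sqrt v$ of $Z$. The next lemma shows that its average cost has order $v/\epsilon$. Part (a) is a multiplicative instance of the observation that suitable background noise can absorb a risk in exchange for a small shift; see Pomatto et al. [19].

**LEMMA 5:** Let $\Xi$ be independent of $c$ and have independent coordinates, each a product of independent factors with laws $\xi(g_n,h_n)$. Suppose that all $h_n\le h<1$, and let $v=\sum_ng_nh_n$. Then $\mathbb EZ(c\circ\Xi)\ge(1-\delta)\,\mathbb EZ(c)$, where

(a) $\displaystyle\delta=\frac Lk+\frac{(1+\epsilon)\,v}{2\epsilon\,(1-h)^{3/\epsilon}}$ in the exponential model, and

(b) $\delta=16Lv/\epsilon$ in the bounded density model.

**PROOF:** We may assume that $\delta<1$.

(a) Let $C_i=\bar c_ie^{-\epsilon\omega_i}$, so that $\mathbb P(C_i\le z)=\min\{1,(z/\bar c_i)^{1/\epsilon}\}$. Put $\vartheta=(\mathbb E\,\Xi_i^{-1/\epsilon})^{-\epsilon}$, which is at most one by Jensen's inequality. Then
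$$\mathbb P(C_i\Xi_i\le z)\le\min\big\{1,\ (z/\bar c_i)^{1/\epsilon}\,\mathbb E\,\Xi_i^{-1/\epsilon}\big\}=\mathbb P(\vartheta C_i\le z).$$
Independence and monotonicity give $\mathbb EZ(c\circ\Xi)\ge\mathbb EZ(\vartheta C)\ge\vartheta\,\mathbb EZ(C)$. By Taylor's theorem,
$$1-\vartheta\le\epsilon\ln\mathbb E\,\Xi_i^{-1/\epsilon}=\epsilon\sum_n\frac{g_n}{h_n}\Big[(1-h_n)^{-1/\epsilon}-1-\frac{h_n}\epsilon\Big]\le\frac{(1+\epsilon)\,v}{2\epsilon\,(1-h)^{3/\epsilon}}.$$

It remains to undo the truncation. Let $C_i^+$ have the law of $C_i$ given $C_i\ge k$. Then $C_i^+$ stochastically dominates $c_i$. Also, $C_i$ stochastically dominates $B_iC_i^+$, where $B_i$ is an independent Bernoulli variable with $\mathbb P(B_i=0)\le1/k$. Lemma 1(b) yields $\mathbb EZ(C)\ge(1-L/k)\,\mathbb EZ(c)$.

(b) Since $v\le1$, the variance $\sigma^2=e^v-1$ of $\Xi_i$ is at most $2v$. Put $\pi=8\sigma^2/\epsilon$. We claim that
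$$\mathbb E\min\{c_i\Xi_i,z\}\ge(1-\pi)\,\mathbb E\min\{c_i,z\}\qquad\forall\,z\ge0. \tag{10}$$
For $z<k_i/2$, the two expectations differ by at most $z\,\mathbb P(\Xi_i<1/2)\le4\sigma^2z$, which is enough.

For $z\ge k_i/2$, the identity $\mathbb E\,\Xi_i=1$ shows that they differ by the expectation of
$$\mathbf 1(c_i\le z)\,(c_i\Xi_i-z)^++\mathbf 1(c_i>z)\,(z-c_i\Xi_i)^+.$$
Given $\Xi_i$, this expression is at most $2k_i|\Xi_i-1|$, and it vanishes unless $c_i$ lies in an interval of that same length. Its expectation is thus at most $4k_i\sigma^2/\epsilon$. Since $\mathbb E\min\{c_i,z\}\ge k_i/2$, we obtain (10).

As a function of one coordinate, $Z$ is a constant plus a nonnegative combination of functions $\min\{\cdot,z\}$. By (10), replacing $\Xi_i$ with an independent Bernoulli variable of mean $1-\pi$ cannot increase the expectation of $Z$. We make this replacement one leg at a time and apply Lemma 1(b). □

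Let $K=k/L$, write $\ln^+x=\max\{\ln x,0\}$, and define
$$\Gamma_1=\frac{1+\ln^+(\epsilon^2K)}{\epsilon K},\qquad\Gamma_p=\frac{1}{\sqrt K}\,(\epsilon^2K)^{-1/(4p-2)}\quad\text{for }p>1.$$

**THEOREM 6:** Assume (1) and (2).

(a) There is a constant $C$, depending only on $\alpha$ and $p$, such that $\mathrm{Gap}\le C\,\Gamma_p$ in the exponential model and $\mathrm{Gap}\le CL\,\Gamma_p$ in the bounded density model.

(b) If $\alpha=p=1$, then for each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that in the exponential model
$$\mathrm{Gap}\le\frac{L}{\epsilon k}\left[\frac{(1+\delta)(1+\epsilon)}2\,\ln^+\frac{\epsilon^2k}L+C_\delta\right].$$

These bounds remain valid when $V(c)$ is replaced by the expected revenue of the policy in Section 4, under a schedule that solves (3) $O(1+\ln k)$ times. In (b), the constant in this count depends on $\delta$.

**PROOF:** The claims are trivial if $K\le1$, so let $K>1$. Fix $\theta\in(0,1/2]$. In this proof, $C$ denotes constants that depend only on $\alpha$, $p$ and $\theta$.

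For all $n\ge0$, put
$$t_n=(1-\theta)^n,\qquad\sigma_n=t_n^{1/2-p}/\sqrt K.$$
Let $N$ be the largest $n\ge1$ with $\sigma_n\le\alpha\theta^4\epsilon/16$, and let $N=0$ if there is none. For $n\le N$, let $s_n$ be the first time at which $\max_lG_l=t_n$. We choose
$$\gamma_n=\alpha t_n^p\quad(1\le n\le N),\qquad\gamma_{N+1}=\chi:=\sqrt{t_N/K},\qquad\eta_n=\sqrt{\sigma_n}\quad(n<N).$$

Condition (2) gives $\gamma_n\le\min_lG_l(s_n)$, and we have $\chi=\sigma_Nt_N^p<\gamma_N$. For $N\ge1$, the inequality $(1-\theta)^{1/4}\le1-\theta/4$ gives $\sum_{n<N}\eta_n\le4\sqrt{\sigma_N}/\theta\le\theta$. Hence this is a schedule, with $\beta\ge1-\theta$.

For $n<N$ we have $h_n\le2\sigma_N^2/\alpha\le\theta\epsilon/3$. We take $h=\theta\epsilon/3$ in Lemma 5, so that $(1-h)^{3/\epsilon}\ge1-\theta$. The definition of $N$ also gives
$$\theta N\le\ln(1/t_N)\le\ln^+(\epsilon^2K),\qquad\chi\le\frac C{\sqrt K}\,(\epsilon^2K)^{-1/(4p-2)}. \tag{11}$$
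The first of these bounds the number of linear programs solved.

We now bound the error term in (7). Its last summand satisfies $Lt_N\rho_N=\chi/\beta\le2\chi$. For $n<N$ we have $t_nk\ge\sigma_n^{-2}\ge1$, and so
$$Lt_n\rho_n\le C\,\frac{t_n^{2-3p}}{K^2\eta_n^3}=C\sqrt{t_n/K}\ \sigma_n^{3/2}.$$
The right side is proportional to $t_n^{5/4-3p/2}$, which grows geometrically in $n$. Therefore $L\sum_{n\le N}t_n\rho_n\le C\chi$.

Take expectations over $c$ in (7) and apply Lemma 5 to each $\Xi^n$. The noise of phase $n$ affects later layers of total size at most $\gamma_{n+1}$. Writing
$$\Omega=\sum_{n<N}\gamma_{n+1}g_nh_n=\frac1{\beta^2K}\sum_{n<N}\frac{t_n-\gamma_{n+1}}{\gamma_{n+1}},$$
we obtain
$$\mathrm{Gap}\le C\chi+\frac1K+\frac{(1+\epsilon)\,\Omega}{2\epsilon(1-\theta)}\qquad\text{and}\qquad\mathrm{Gap}\le C\chi+\frac{16L\,\Omega}\epsilon \tag{12}$$
in the exponential and bounded density models, respectively.

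If $N=0$, then $\Omega=0$. If $N\ge1$ and $p>1$, the sum defining $\Omega$ is bounded by a geometric one, and $\Omega\le Ct_N^{1-p}/K=C\sigma_N\chi\le C\epsilon\chi$. If $p=1$, then $\Omega\le CN/K$. Since $1/K\le\Gamma_p$, part (a) follows from (11) and (12) with $\theta=1/2$.

If $\alpha=p=1$, then $\chi\le C/(\epsilon K)$ and
$$\Omega=\frac{\theta N}{(1-\theta)\beta^2K}\le\frac{\ln^+(\epsilon^2K)}{(1-\theta)^3K}.$$
Part (b) follows by choosing $\theta$ with $(1-\theta)^{-4}\le1+\delta$. □

For example, suppose that demand is stationary and the capacities are independent and uniform on $\{k,\dots,2k-1\}$, with $k\ge2$. Then $\mathrm{Gap}=O(L^2\ln k/k)$ with an absolute constant.

The bounds also describe most individual capacity vectors. In the bounded density model, we always have $Z(c)\ge\frac12\mathbb EZ(c)$. By Markov's inequality, $1-V(c)/Z(c)\le2\,\mathrm{Gap}/\delta$ with probability at least $1-\delta$.

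## 7. MATCHING LOWER BOUNDS

### 7.1. Stationary Demand

Lemma 2 treats a sale on $L$ legs as a sale of $L$ seats on one of them. We show that this step can be tight. It is tight when the itineraries that the seller wants to offer consist of legs whose bid prices move together.

Let $m$ be a multiple of $L$. A *profile* is a twice continuously differentiable function $\phi:\mathbb R^m\to\mathbb R$ whose gradient lies in $[0,1]^m$ and for which $H(x)=-\nabla^2\phi(x)$ is everywhere positive definite. We define the continuous function
$$M(x)=\max_{\mathcal P}\ \sum_{a\in\mathcal P}a^{\top}H(x)\,a, \tag{13}$$
where $\mathcal P$ ranges over the partitions of the $m$ legs into blocks of size $L$, and each block is identified with its indicator vector. Throughout this subsection, $L$ is fixed and
$$k\to\infty,\qquad\epsilon\ln k\to0,\qquad\Lambda:=\ln(\epsilon^2k)\to\infty. \tag{14}$$

**PROPOSITION 7:** For every profile and every $\delta>0$, there are instances of the exponential model, with $m$ legs and one stationary segment satisfying (1), such that under (14)
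$$\liminf\ \frac{2\epsilon k}{\Lambda}\,\mathrm{Gap}\ \ge\ \frac{\mathbb E\,M(-\omega)}{(1+\delta)\,m}.$$

**PROOF:** We begin with the construction. The horizon has length one, and every leg has nominal capacity $\bar c=k^{1+\epsilon}=(1+o(1))k$. Put $w=\epsilon\bar c$ and $\psi(x)=(1+\delta)m\bar c+w\phi(x)$.

For each $z\in w^{-1}\mathbb Z^m$ with $\|z\|_\infty\le\epsilon^{-1/2}$, we create a separate *menu* of itineraries. It contains

- one itinerary with sales rate $y_j=(1-\sqrt\epsilon)\bar c$ for each block of a partition that attains $M(z)$, and
- one single-leg itinerary with sales rate $y_j=\sqrt\epsilon\,\bar c+wz_i$ for each leg $i$.

The full menu uses capacity at rate $\bar c\mathbf 1+wz$. Its itineraries have a common fare per seat, chosen so that the full menu earns revenue at rate $\psi(z)$. This fare tends to $1+\delta$ uniformly in $z$, so it is eventually at least $1+\delta/2$.

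With a sufficiently large arrival rate $\lambda$, we let $P_j(\mathcal S)=y_j/\lambda$ if $j\in\mathcal S$ and $\mathcal S$ lies within one menu. Otherwise $P_j(\mathcal S)=0$. These probabilities satisfy (1).

Let $R(\mathcal S)$ and $Q(\mathcal S)$ be the rates of revenue and consumption under $\mathcal S$. A set that meets two menus is equivalent to the empty set, so we may assume that $\mathcal S$ lies within some menu $z$. Let $W$ be the total rate of seat consumption of the itineraries withheld from this menu, and define
$$d(x,z)=\phi(x)+\nabla\phi(x)\cdot(z-x)-\phi(z)\ge0.$$
Since $\nabla\phi\le\mathbf 1$, every $x\in\mathbb R^m$ satisfies
$$\Delta(x,\mathcal S):=\psi(x)+\nabla\phi(x)\cdot\big(Q(\mathcal S)-\bar c\mathbf 1-wx\big)-R(\mathcal S)\ \ge\ w\,d(x,z)+\tfrac\delta2W\ \ge\ 0. \tag{15}$$

We next derive two bounds on the loss of an arbitrary policy, for fixed $\omega$. Let $X(t)$ be the remaining capacity when time $t$ is left, and put $x(t)=(X(t)/t-\bar c\mathbf 1)/w$. Under (14), $x(1)\to x^*:=-\omega$. Let $\mathcal E$ be the amount by which the expected revenue of the policy falls short of $\psi(x(1))$.

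Applying (15) with $x$ frozen at $x(t)$, and using $\nabla\phi\ge0$, shows that the expected revenue in the last $t$ time units is at most $t\,\mathbb E\psi(x(t))$. Applying it with $x=x(1)$ to the earlier part of the horizon then gives
$$\mathcal E\ge tw\ \mathbb E\,d(x(1),x(t)),\qquad0<t\le1. \tag{16}$$

For the second bound, consider accumulated revenue plus $t\psi(x(t))$. A sale of $j$ lowers $x(t)$ by $A_j/(tw)$. Direct differentiation shows that this process has drift $-\ell(t,x(t),\mathcal S)$, where
$$\ell(t,x,\mathcal S)=\Delta(x,\mathcal S)+\sum_{j\in\mathcal S}y_j\,tw\ d\Big(x,\ x-\frac{A_j}{tw}\Big).$$
Let $\mathcal S_t$ be the set offered when time $t$ is left, and put $t_*=\Lambda^2/(\epsilon^2k)$. Then
$$\mathcal E\ge\int_{t_*}^1\mathbb E\,\ell(t,x(t),\mathcal S_t)\,dt,\qquad\ell\ge0. \tag{17}$$

We claim that $\liminf\epsilon\mathcal E/\Lambda\ge M(x^*)/2$ for every sequence of policies. It suffices to consider subsequences on which $\mathcal E=O(\Lambda/\epsilon)$.

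Fix a small $r>0$. By strict concavity and compactness, there is $\kappa>0$ such that $d(x,z)\ge\kappa$ whenever $\|x-x^*\|\le r$ and $\|z-x\|\ge r/2$. Since $t_*w\ge\Lambda^2/\epsilon$, inequality (16) implies that
$$\mathbb P\big(\|x(t)-x^*\|>r\big)=O(1/\Lambda)\qquad\text{uniformly in }t\ge t_*.$$

Now let $\|x-x^*\|\le r$ and $t\ge t_*$, and let $\mathcal S$ lie within menu $z$. There are two cases.

- Suppose that $\|z-x^*\|>2r$ or that a block itinerary is withheld. By (15), $\ell$ is at least a positive constant times $w$. This eventually exceeds $M(x^*)/(2\epsilon t)$, because $1/(\epsilon t)\le w/\Lambda^2$.
- Suppose that $\|z-x^*\|\le2r$ and that all block itineraries are offered. By Taylor's theorem, block $a$ contributes $(1-\sqrt\epsilon)\,a^\top H(x')a/(2\epsilon t)$ to $\ell$. The point $x'$ is eventually within $2r$ of $x^*$, because $tw\to\infty$.

In both cases, continuity of $H$ and $M$ gives
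$$\ell\ge(1-\sqrt\epsilon)\,\frac{M(x^*)-o_r(1)}{2\epsilon t},$$
where $o_r(1)\to0$ as $r\to0$. We insert this in (17), note that $\ln(1/t_*)=\Lambda-2\ln\Lambda$, and let $r\to0$. This proves the claim.

Rounding $x(1)$ down to the grid gives a menu that is feasible in (3), so $Z(c)\ge\psi(x(1))-m$ for large $k$. Hence, for every $\omega$,
$$\liminf\ \frac\epsilon\Lambda\,\big[Z(c)-V(c)\big]\ge\frac{M(-\omega)}2.$$
The result follows from Fatou's lemma and the bound $Z(c)\le\max_z\psi(z)=(1+\delta+o(1))mk$. □

A separable profile gives $M=\operatorname{tr}H$, which gains nothing from long itineraries. The next lemma, proved in the Appendix, uses an error-correcting code to force bid prices to change in large groups.

**LEMMA 8:** For every $L$ and $\delta>0$, there is a profile, in some dimension $m$, with $\mathbb EM(-\omega)\ge(1-\delta)Lm$.

**THEOREM 9:** Fix $L$ and assume (14). In the exponential model, the supremum of the average gap over all networks, fares and stationary demand models that satisfy (1) is
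$$(1+o(1))\ \frac{L\,\ln(\epsilon^2k)}{2\,\epsilon k}.$$

**PROOF:** Theorem 6(b) gives the upper bound, and Proposition 7 with Lemma 8 gives the lower bound. In both, $\delta$ is arbitrary. □

### 7.2. Segments with Different Booking Curves

For $p>1$ and fixed $L$, the order in Theorem 6(a) for the bounded density model is attained on a single leg with two fares.

**PROPOSITION 10:** Fix $p>1$. There is $c_p>0$ such that the following holds for all large $k$ and all $\epsilon\in[k^{-1/2},1]$. Some single-leg instance with independent demands, satisfying (2) with $\alpha=1$ and having capacity uniform on $[k,(1+\epsilon)k]$, has
$$\mathrm{Gap}\ge\frac{c_p}{\sqrt k}\,(\epsilon^2k)^{-1/(4p-2)}.$$

**PROOF:** The horizon has length one. The first segment pays 2 and has $k$ expected requests, of which a fraction $t$ come in the last $t$ time units. The second pays 1 and has $\epsilon k$ expected requests, of which a fraction $t^p$ come in the last $t$ time units. Then $Z(c)=k+c\le3k$. The shortfall of a policy from $Z(c)$ equals the expected number of high-fare requests not served plus the expected unused capacity.

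Suppose that capacity $x$ remains when time $t$ is left, and let $N_1$ and $N_2$ be the numbers of requests still to come. At least $(N_1-x)^+$ high-fare requests are lost, and at least $(x-N_1)^+-N_2$ units are unused. The shortfall is therefore at least
$$\min_x\mathbb E|N_1-x|-\epsilon kt^p.$$

Let $N_1'$ be an independent copy of $N_1$. If $kt\ge1$, then $N_1-N_1'$ has second moment $2kt$ and fourth moment at most $14(kt)^2$. Hölder's inequality gives $\mathbb E|N_1-x|\ge\frac12\mathbb E|N_1-N_1'|\ge\sqrt{kt}/3$.

Choose $t=(36\epsilon^2k)^{-1/(2p-1)}$. Then $t\le1$ and $\epsilon kt^p=\sqrt{kt}/6$. Since $p>1$, we also have $kt\ge1$ for large $k$. Hence $\mathrm{Gap}\ge\sqrt{t/k}/18$. □

## 8. CONCLUSIONS

We bounded how much any refinement of the choice-based linear program, or any better policy, can gain when the capacities are generic. With stationary demand, itineraries of bounded length and capacities spread over a range of order $k$, the average gain is at most of order $\ln k/k$, regardless of the size of the network. The refinement in [14] moves the bound by at most a fraction $1/k$, which is within a logarithm of this limit. A polynomially larger gap appears when some segments stop booking before others.

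Several questions remain open. Our results assume Poisson arrivals and one seat per leg in each booking. The choice model in Proposition 7 is substitutable but is not a random utility model, so the best constant under logit choice may be smaller. We also do not know whether the extra factor $L$ in the bounded density model is necessary, or how the gap depends on $L$ when $p>1$.

## APPENDIX

### Proof of Lemma 8

Fix $b\in(0,1]$, an integer $D>2L$ and a large multiple $m$ of $L$. Let $\mathcal K\subset\{0,1\}^m$ be a maximal set whose elements are at Hamming distance at least $D$ from one another. By maximality, every vertex of the cube is within distance $D$ of $\mathcal K$.

Write $\tilde x=x+b\mathbf 1$. For $\nu>0$, let
$$\phi_\nu(x)=-\nu\ln\sum_{\pi\in\mathcal K}e^{-\pi\cdot\tilde x/\nu}.$$
Let $g_\pi(x)$ be the probabilities proportional to the terms of this sum. The gradient of $\phi_\nu$ is $\bar\pi(x)=\sum_\pi g_\pi\pi\in[0,1]^m$, and its negative Hessian is
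$$H(x)=\frac1\nu\sum_{\{\pi,\pi'\}}g_\pi\,g_{\pi'}\,(\pi-\pi')(\pi-\pi')^\top, \tag{18}$$
where the sum is over unordered pairs. We define $M$ from $H$ by (13). All expectations below are taken at $x=-\omega$, whose coordinates have density $e^z$ on $z<0$.

**Step 1: the trace is nearly $m$.** Let $\chi(z)=\min\{1,-z/b\}$ for $z\le0$, and let $\pi_i^0=\mathbf 1(x_i<-b)$. We have $H_{ii}=-\partial_i\bar\pi_i\ge0$. The function $\chi+\chi'$ equals one below $-b$ and is at least $-1/b$ above it. Integration by parts gives
$$\mathbb EH_{ii}\ge\mathbb E\big[H_{ii}\,\chi(x_i)\big]=\mathbb E\big[\bar\pi_i\,(\chi+\chi')(x_i)\big]\ge e^{-b}-\frac1b\,\mathbb E|\bar\pi_i-\pi_i^0|.$$

As $\nu\to0$, the vector $\bar\pi$ converges almost surely to the minimizer $\pi^*$ of $\pi\cdot\tilde x$ over $\mathcal K$. Comparing $\pi^*$ with an element of $\mathcal K$ nearest to $\pi^0$ gives
$$\sum_i|\pi_i^*-\pi_i^0|\,|\tilde x_i|=(\pi^*-\pi^0)\cdot\tilde x\le D\max_i|\tilde x_i|.$$
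The right side has expectation at most $D(2+\ln m)$. Counting separately the coordinates with $|\tilde x_i|\le m^{-1/2}$, we get
$$\mathbb E\|\pi^*-\pi^0\|_1\le2\sqrt m+D\sqrt m\,(2+\ln m).$$
Therefore $\liminf_{\nu\to0}\mathbb E\operatorname{tr}H\ge me^{-b}-o(m)$ as $m\to\infty$ with $b$ and $D$ fixed.

**Step 2: one pair dominates (18).** At a given $x$, let $\pi^1,\pi^2,\pi^3$ be the three elements of $\mathcal K$ with the smallest values of $\pi\cdot\tilde x$, in increasing order. Every pair other than $\{\pi^1,\pi^2\}$ satisfies
$$g_\pi g_{\pi'}\le g_{\pi^3}\le\exp\Big(-\frac1\nu\max\big\{|(\pi^2-\pi^1)\cdot\tilde x|,\ |(\pi^3-\pi^1)\cdot\tilde x|\big\}\Big).$$
Three distinct vertices of a cube are never collinear. For any fixed triple, the two linear forms above therefore have a bounded joint density, and the right side has expectation $O(\nu^2)$. Summing over the finitely many triples, the pairs other than $\{\pi^1,\pi^2\}$ contribute $O(\nu)$ to $\mathbb E\operatorname{tr}H$ for fixed $m$.

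**Step 3: the blocks can be aligned with this pair.** The vector $d=\pi^1-\pi^2$ has entries in $\{-1,0,1\}$ and satisfies $\|d\|_2^2\ge D$. We can form at least $(\|d\|_2^2-2L)/L$ disjoint blocks on each of which $d$ is identically $1$ or identically $-1$. Completing them to a partition $\mathcal P$ gives
$$\sum_{a\in\mathcal P}(a\cdot d)^2\ge L\,(1-2L/D)\,\|d\|_2^2.$$

All terms in (18) are positive semidefinite, so the three steps yield
$$\liminf_{\nu\to0}\ \mathbb EM\ \ge\ L\,(1-2L/D)\,\big(me^{-b}-o(m)\big).$$
Choose $b$ small and $D$ large, then $m$ large, and finally $\nu$ small, so that $\mathbb EM\ge(1-\delta/2)Lm$. We may assume that $\delta<1$. The function
$$\phi(x)=\Big(1-\frac\delta2\Big)\phi_\nu(x)-\frac\delta2\sum_i\ln\big(1+e^{-x_i}\big)$$
has gradient in $[0,1]^m$. Its negative Hessian is positive definite and dominates $(1-\delta/2)H$. It is therefore a profile with the required property. □
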